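# Effective Distributions Can Need Superpolynomially Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Murfet coarse-grain a sequence distribution by discarding its small modes and then passing to a probability distribution built from the remaining ones. We show that the second step can fail completely. For every $\varepsilon>0$ we construct bigram languages that their first $r$ modes reproduce to total variation $\varepsilon$. Yet they lie at total variation at least $1-\varepsilon$ from every conditional distribution with at most $\exp((\log r)^{1+c})$ modes, however those modes are chosen. Here $c>0$ is an absolute constant. For each such distribution there is a model whose Local Learning Coefficient (LLC) estimate it misses almost entirely. The main ingredient is a factorisation of parity on $n$ bits into two Boolean functions, each approximable in $L^1$ by a polynomial of degree $n^{1-c}$.

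## 1 Introduction

A conditional distribution over sequences is a matrix, and its singular value decomposition orders the patterns in the data by size. Chen and Murfet (2025) call these patterns *modes* and use them to interpret estimates of the LLC (Lau et al., 2024). A truncated decomposition usually has negative entries, so they replace it by a probability distribution on the retained modes, the *effective true distribution*. They bound the difference between the LLC estimates for the true and effective distributions in terms of two *insensitivity constants*, and they pose the problem of bounding those constants.

The natural strengthening of their theory is a statement about the data alone. If $r$ modes describe the data well, there should be an effective distribution with about $r$ modes to which every well-behaved model is insensitive.

In this paper we show that no such statement holds. It remains false if the effective distribution may use any polynomial number of modes, chosen freely, and is only required to overlap the truth by one percent.

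The reason is that total variation tolerates errors that are rare but very large. Approximations with such errors can be added, but they cannot in general be multiplied. We use this to encode a collection of bits so that some of their products are cheap to approximate and all the others are expensive. We then find a distribution that is close to the span of the cheap products and far from its nonnegative part.

Our contributions are:

- **A factorisation of parity.** Parity on $n$ bits is the product of two Boolean functions of $L^1$-approximate degree at most $n^{1-c}$ (Theorem 3.3).
- **A lower bound for effective distributions.** Requiring nonnegative entries can raise the number of modes from $r$ to more than $\exp((\log r)^{1+c})$, even when the permitted error is relaxed from $\varepsilon$ to nearly $1$ (Theorem 5.3).
- **A limit on mode insensitivity.** For these languages every effective distribution of that size gives the wrong LLC estimate for some model, while the signed truncation gives nearly the right one (Corollary 6.1).

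Section 2 fixes notation. Section 3 factorises parity and Section 4 gives a finite example. Section 5 combines the two to prove the main theorem, and Section 6 applies it to LLC estimation.

## 2 Background

### 2.1 Modes

Let $X$ be a finite set of contexts with a positive probability measure $\mu$, and let $Y$ be a finite set of continuations. A *kernel* is a real function $f(y|x)$. It is a *conditional distribution* if each $f(\cdot|x)$ is a probability vector. For kernels $f,g$ and $\mathcal E\subseteq X\times Y$ put
$$f(\mathcal E)=\sum_{(x,y)\in\mathcal E}\mu(x)f(y|x),\qquad \mathrm{TV}(f,g)=\tfrac12\sum_{x,y}\mu(x)\,|f(y|x)-g(y|x)|.$$

The *columns* $f(y|\cdot)$ lie in $L^2(\mu)$. Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of the operator
$$T_f=\sum_y\langle f(y|\cdot),-\rangle\, f(y|\cdot).$$
The $s_\alpha$ are the singular values of Chen and Murfet (2025, §4.3). The *number of modes* is the number of nonzero $s_\alpha$, which is the rank of $f$. If $s_r>s_{r+1}$, the *truncation* $f^{\le r}$ is obtained by projecting every column orthogonally onto the first $r$ eigenvectors of $T_f$.

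A *bigram language* is a distribution on $\Sigma^2$ whose two marginals agree. It determines a conditional distribution $q$ with $X=Y=\Sigma$, where $\mu$ is the common marginal.

The effective true distribution $q^{(\chi)}$ minimises the KL divergence from $q$ among conditional distributions built from the first $\chi$ left and right singular vectors (ibid., §4.5). We use only that, whenever it exists, it is a conditional distribution with at most $\chi$ modes.

### 2.2 LLC Estimation

A model $p(y|x,w)$ with $w\in\mathbb R^d$ and a kernel $f$ define the population loss
$$L_f(w)=-\sum_{x,y}\mu(x)f(y|x)\log p(y|x,w).$$
Let $\tau$ be the product of sample size and inverse temperature, and let $\gamma$ be the localisation strength. The population form of the LLC estimator at $w^*$ is
$$\hat\lambda[f]=\tau\,\mathbb E_w\big[L_f(w)-L_f(w^*)\big],$$
where $w$ has density proportional to $\exp(-\tau L_f(w)-\frac\gamma2\|w-w^*\|^2)$.

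The insensitivity constants $A,B$ of a pair $q,q'$ are upper bounds for $\|\nabla L_q-\nabla L_{q'}\|$ and $|L_q-L_{q'}|$ on a region of parameter space. The theorems of Chen and Murfet (2025, §7) also assume that $\tau$ times the Lipschitz constant of the loss gradient is less than $\gamma$.

### 2.3 Polynomials on the Cube

A function on $\{\pm1\}^m$ has a unique expansion $P=\sum_S\hat P(S)z_S$, where $z_S=\prod_{v\in S}z_v$. Its *degree* is the largest $|S|$ that occurs and its *weight* is $\sum_S|\hat P(S)|$. We write $\mathrm{par}$ for the product of all coordinates and $\|P\|_1=\mathbb E|P|$. Expectations are uniform unless another law is specified. A *density* is a nonnegative function of mean one.

We use the existence of expanders in the following form (Bollobás, 1988). There is $h\in(0,1]$ such that, for every sufficiently large $m$, some simple $4$-regular graph on $m$ vertices has at least $h|S|$ edges leaving each vertex set $S$ with $|S|\le m/2$.

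## 3 Factorising Parity

Suppose $f_1f_2=\mathrm{par}$ for Boolean functions on $n$ bits. Then $\hat f_2(S)=\hat f_1(S^c)$, so one factor has at least half its $L^2$ mass in degrees $\ge n/2$. In $L^1$ we can do much better. We first save a constant factor and then compound the saving.

### 3.1 A Constant Saving

Put $\psi_\ell(u)=2^{-\ell/2}\prod_{j=1}^\ell(i+u_j)$ for $u\in\{\pm1\}^\ell$.

**Lemma 3.1.** *There is a complex polynomial $P$ of degree at most $2\ell/5$ and weight at most $1.71^\ell$ with $\|\psi_\ell-P\|_1\le6\cdot0.99^\ell$.*

*Proof.* For $\omega\in\mathbb C\setminus\{0\}$ expand
$$\prod_{j=1}^\ell\Big(\frac{\omega+\omega^{-1}}2+u_j\Big)=\sum_{k=-\ell}^{\ell}C_k(u)\,\omega^k. \tag{1}$$
The polynomial $C_k$ has nonnegative coefficients and degree at most $\ell-|k|$.

The $j$th factor equals $(\omega+u_j)^2/(2\omega)$, so its mean modulus is $(|\omega|^2+1)/(2|\omega|)$. Cauchy's formula on $|\omega|=2$ therefore gives
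$$\|C_k\|_1\le2^{-k}(5/4)^\ell.$$

At $\omega_0=i(1+\sqrt2)$ the left side of (1) is $2^{\ell/2}\psi_\ell$. Define
$$P=2^{-\ell/2}\sum_{k\ge3\ell/5}C_k\,\omega_0^k,$$
which has degree at most $2\ell/5$. With $\varrho=(1+\sqrt2)/2$,
$$\|\psi_\ell-P\|_1\le\Big(\frac5{4\sqrt2}\Big)^\ell\sum_{k<3\ell/5}\varrho^k\le\frac1{1-\varrho^{-1}}\Big(\frac{5\varrho^{3/5}}{4\sqrt2}\Big)^\ell .$$
The prefactor is less than $5.83$ and the base is less than $0.9896$. Finally, evaluating (1) at $u=(1,\dots,1)$ and $\omega=|\omega_0|$ bounds the weight by $2^{-\ell/2}(1+\sqrt2)^\ell\le1.71^\ell$. ∎

### 3.2 Compounding the Saving

Put $\theta=1-h/20$. Fix an integer $b\ge5$ with $b\equiv1\pmod4$, large enough that
$$(\sqrt2\cdot0.99^b)^{h/4}\le1/96. \tag{2}$$

Since $\psi_b^2=i\,\mathrm{par}$, we can write $\psi_b=(\xi+i\xi')/\sqrt2$ with $\xi,\xi'$ taking values in $\{\pm1\}$ and $\xi\xi'=\mathrm{par}$. The mean of $\psi_b$ is purely imaginary, so $\mathbb E\xi=0$. Also $\overline{\psi_b(u)}=-\psi_b(-u)$. Hence each of $\xi,\xi'$ is a combination of $\psi_b(u)$ and $\psi_b(-u)$ with coefficients of modulus $2^{-1/2}$.

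**Lemma 3.2.** *For every sufficiently large $m$ there is a map $z:\{\pm1\}^{2bm}\to\{\pm1\}^m$ with the following properties.*

(a) *It sends the uniform distribution to the uniform distribution, and $\mathrm{par}\circ z=\mathrm{par}$.*

(b) *Let $1\le D\le m/2$ and $D'=2b\theta D$. For every real polynomial $P$ of degree at most $D$ and weight at most $8^D$, there is a real polynomial $P'$ of degree at most $D'$ and weight at most $8^{D'}$ with $\|P\circ z-P'\|_1\le2^{-D}$.*

*Proof.* Take the expander on $m$ vertices and orient it along an Euler tour. Give each of its $2m$ edges $e$ a block $u_e$ of $b$ bits, and define
$$z_v=\prod_{e\text{ out of }v}\xi(u_e)\prod_{e\text{ into }v}\xi'(u_e).$$
In the monomial $z_S$, an edge inside $S$ contributes $\mathrm{par}(u_e)$ and a boundary edge contributes $\xi(u_e)$ or $\xi'(u_e)$.

If $S\ne\emptyset$, some edge has its tail in $S$. That edge contributes an independent factor of mean zero, so $\mathbb Ez_S=0$. Thus $z$ is uniform. Taking $S$ to be the whole vertex set completes (a).

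For (b), we approximate each $z_S$ with $|S|\le D$ to error $16^{-D}$, using degree at most $D'$ and weight at most $2^{4bD}$.

If $|S|\le D/4$, we keep $z_S$ exactly. It is a Boolean function of at most $bD$ bits, so its degree is at most $bD\le D'$ and its weight is at most $2^{bD}$.

Otherwise let $s$ be the number of boundary edges of $S$. Then
$$hD/4\le h|S|\le s\le4D,$$
and there are $2|S|-s/2$ edges inside $S$. The product of the boundary factors is a combination of copies of $\psi_{bs}$ with some variables negated, and the moduli of the coefficients sum to $2^{s/2}$. Apply Lemma 3.1 to each copy, multiply by the parities of the inside edges, and take the real part. The degree is at most
$$b\big(2|S|-\tfrac s2\big)+\tfrac25bs=2b|S|-\tfrac{bs}{10}\le2b\theta|S|\le D'.$$
The weight is at most $2^{s/2}\,1.71^{bs}\le2^{bs}\le2^{4bD}$. By (2), the error is at most
$$6(\sqrt2\cdot0.99^b)^s\le6\cdot96^{-D}\le16^{-D}.$$

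Now sum these approximations with coefficients $\hat P(S)$. The total error is at most $8^D16^{-D}=2^{-D}$, and the total weight is at most $2^{(3+4b)D}\le8^{D'}$. ∎

**Theorem 3.3.** *There is an absolute constant $c\in(0,1)$ with the following property. For every $\eta>0$ and infinitely many $n$, there are $f_1,f_2:\{\pm1\}^n\to\{\pm1\}$ such that:*

- *$f_1f_2=\mathrm{par}$, and $(f_1,f_2)$ is uniform on $\{\pm1\}^2$;*
- *each $f_i$ is within $\eta$ in $L^1$ of a real polynomial of degree at most $n^{1-c}$.*

*Proof.* Start with a large even number $m_0$ of bits, and let $f_1,f_2$ be the parities of the two halves. They have degree $D_0=m_0/2$ and weight one.

Apply Lemma 3.2 repeatedly, composing both functions with $z$ each time. After $t$ steps the number of bits and the degree bound are
$$m_t=m_0(2b)^t,\qquad D_t=\tfrac12m_t\theta^t.$$
In particular $D_t\le m_t/2$, so the next step is permitted. By part (a), composition preserves the joint law of $(f_1,f_2)$, the identity $f_1f_2=\mathrm{par}$, and the $L^1$ errors already incurred. The total error is therefore at most $\sum_t2^{-D_t}\le2^{1-D_0}$, which is below $\eta$ for large $m_0$.

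Define $c$ by $\theta=(2b)^{-2c}$. Then $D_t=\frac12m_t(m_t/m_0)^{-2c}$, and this is at most $m_t^{1-c}$ once $m_t\ge m_0^2$. ∎

## 4 A Finite Example

For a graph $\Gamma$ on $m$ vertices, let $V_\Gamma$ be the span of the monomials $z_S$ on $\{\pm1\}^m$ for which $S$ contains no edge of $\Gamma$. In Section 5 these will be the cheap monomials.

**Lemma 4.1.** *For every $\eta\in(0,1)$ there are a graph $\Gamma$ without isolated vertices, a density $\rho$ with support $\mathcal A$, and a function $\Phi\in V_\Gamma$ such that:*

(a) $\|\rho-\Phi\|_1\le\eta$;

(b) $\mathbb E[g1_{\mathcal A}]\le\eta\,\mathbb Eg$ *for every nonnegative* $g\in V_\Gamma$.

*Proof.* Write $\beta_s=2^{-j}\binom js$, with $j$ so large that $\kappa=\max_s\beta_s\le\eta^4/32$. Let $T\ge0$ be the least integer for which $a=\sum_{s>T}\beta_s\le\eta/2$. Then $a\ge\eta/2-\kappa\ge\eta/4$. Put $N=2^T$.

The variables form $N$ blocks. Block $\ell$ consists of $j$ pairs $(z_{\ell i},z'_{\ell i})$. Join two variables in $\Gamma$ if they lie in different blocks or form a pair. Then $V_\Gamma=V_1+\dots+V_N$, where $V_\ell$ is spanned by the monomials in block $\ell$ that use at most one variable from each pair.

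Let $t_\ell$ be the number of pairs in block $\ell$ whose two variables agree. Every nonempty product of terms $z_{\ell i}z'_{\ell i}$ is orthogonal to $V_\ell$. Under any density in $V_\ell$ these terms are therefore independent uniform signs, and so
$$\Pr[t_\ell=s]=\beta_s\quad\text{under every density in }V_\ell. \tag{3}$$

One such density is
$$\phi_\ell=\prod_{i=1}^j\Big(1+\frac{z_{\ell i}+z'_{\ell i}}2\Big),$$
which equals $2^{t_\ell}$ wherever it is nonzero. Let $\mathcal A_\ell=\{\phi_\ell>2^T\}$. By (3), under the uniform measure,
$$\mathbb E[\phi_\ell1_{\mathcal A_\ell}]=a,\qquad \Pr[\mathcal A_\ell]=\sum_{s>T}\beta_s2^{-s}\le\frac\kappa N,\qquad \mathbb E[\phi_\ell^21_{\mathcal A_\ell^c}]=\sum_{s\le T}\beta_s2^s\le2\kappa N.$$

Define
$$\rho=\frac1{aN}\sum_\ell\phi_\ell1_{\mathcal A_\ell},\qquad\Phi=\frac1{aN}\sum_\ell(\phi_\ell-1+a).$$
Then $\rho$ is a density with support $\mathcal A=\bigcup_\ell\mathcal A_\ell$, and $\Phi\in V_\Gamma$. The function $aN(\Phi-\rho)$ is the sum of the independent centred variables $\phi_\ell1_{\mathcal A_\ell^c}-(1-a)$. Hence
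$$\mathbb E(\Phi-\rho)^2\le2\kappa/a^2\le\eta^2,$$
which proves (a).

For (b), let $g=\sum_\ell g_\ell\ge0$ with $g_\ell\in V_\ell$. The blocks are disjoint, so $\sum_\ell\min g_\ell\ge0$. After moving constants between the summands, we may assume that every $g_\ell$ is nonnegative. It thus suffices to treat a density in a single $V_\ell$. Such a density gives $\mathcal A_\ell$ probability at most $a$, by (3), and leaves the other blocks uniform. So it gives $\mathcal A$ probability at most $a+\kappa\le\eta$. ∎

**Remark 4.2.** The blocks with $\phi_\ell\le2^T$ carry most of the mean of $\sum_\ell\phi_\ell$. Their sum is nearly constant, so $\Phi$ can subtract it away. A nonnegative function cannot do this, because on a rare event all the $\phi_\ell$ vanish together.

## 5 Modes and Positivity

### 5.1 From Polynomials to Matrices

Fix $\eta\in(0,1/20)$. Take $\Gamma,\rho,\mathcal A,\Phi$ from Lemma 4.1, and let $\Gamma$ have $m$ vertices and edge set $E$. Choose $\eta'>0$ so that $(1+\eta')^{|E|}-1$ times the weight of $\Phi$ is at most $\eta$. Apply Theorem 3.3 with error $\eta'$. In what follows $n$ is large compared with all these fixed choices.

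Give each edge $e\in E$ a block $u_e$ of $n$ bits, so that there are $n'=n|E|$ bits in all. Assign $f_1(u_e)$ to one endpoint of $e$ and $f_2(u_e)$ to the other. Let $Z_v(u)$ be the product of the signs assigned to $v$. The assigned signs are independent and uniform, so $Z$ is uniform on $\{\pm1\}^m$. There are two kinds of monomial:

- If $S$ contains an edge $e$, then $Z_S$ is $\mathrm{par}(u_e)$ times a $\pm1$-valued function of the other blocks.
- If $S$ contains no edge, then $Z_S$ is a product of at most $|E|$ factors $f_i(u_e)$ on distinct blocks.

In each monomial of $\Phi\circ Z$, replace the factors by their polynomial approximations. By independence, the error for each monomial is at most $(1+\eta')^{|E|}-1$. We obtain a polynomial $P$ with
$$\deg P\le D:=\lfloor|E|\,n^{1-c}\rfloor,\qquad\|P-\rho\circ Z\|_1\le2\eta. \tag{4}$$

Now let $X=\{1,2\}^{n'}$ and $Y=\{\pm1\}^{n'\times2}$, both with uniform measure. A point $x\in X$ selects the bits $y_x=(y_{i,x_i})_{i\le n'}$ of $y\in Y$. Put
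$$F(x,y)=P(y_x).$$
Every column $F(\cdot,y)$ lies in the span $\mathcal U$ of the functions that depend on at most $D$ coordinates of $x$, and
$$n'\le\dim\mathcal U\le(n'+1)^D. \tag{5}$$

**Lemma 5.1.** *Let $G\ge0$ be a matrix on $X\times Y$ of rank at most $2^{n/8}$, with $\mathbb E_yG(x,y)\le1$ for every $x$. Then there is $\mathcal E\subseteq X\times Y$ with*
$$\mathbb E[G1_{\mathcal E}]\le2\eta,\qquad\mathbb E[\,|F|\,1_{\mathcal E^c}]\le3\eta.$$

*Proof.* Let $Y'=\{y:\mathbb E_xG(x,y)\le2^{n/2}\}$. By Markov's inequality its complement has measure at most $2^{-n/2}$. Put
$$G'=G1_{Y'},\qquad\mathcal E=\{(x,y):y\in Y',\ Z(y_x)\in\mathcal A\}.$$
Since $y_x$ is uniform, (4) gives
$$\mathbb E[\,|F|\,1_{\mathcal E^c}]\le2\eta+2^{-n/2}\max\rho\le3\eta.$$

Regard matrices as integral operators between $L^2$ spaces of uniform probability measures. By the Schur test, $G'$ has operator norm at most $2^{n/4}$. Its rank is at most $2^{n/8}$, so its trace norm is at most $2^{3n/8}$.

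On a single block of $n$ bits, the rows of the matrix $\mathrm{par}(y_x)$ are $2^n$ distinct characters of $y$. That matrix therefore has operator norm $2^{-n/2}$. If $S$ contains an edge, then $Z_S(y_x)$ is its tensor product with a $\pm1$ matrix, whose norm is at most one. By duality between the trace and operator norms,
$$|\mathbb E[G'Z_S]|\le2^{-n/8}\quad\text{whenever $S$ contains an edge.} \tag{6}$$

Let $g(z)=\mathbb E[G'\mid Z(y_x)=z]$. This function is nonnegative, has mean at most one, and satisfies $\hat g(S)=\mathbb E[G'Z_S]$. Let $\tilde g$ be its orthogonal projection onto $V_\Gamma$ plus the constant $2^{m-n/8}$. Then $\tilde g\in V_\Gamma$, and (6) gives $\tilde g\ge g\ge0$. Also $\mathbb E\tilde g\le2$ for large $n$. By Lemma 4.1(b),
$$\mathbb E[G1_{\mathcal E}]=\mathbb E[g1_{\mathcal A}]\le\mathbb E[\tilde g1_{\mathcal A}]\le2\eta.\qquad∎$$

**Remark 5.2.** The separation is already visible for polynomials. If $Q$ is a density of degree less than $n$, then $\mathbb E[Q\mid Z]\in V_\Gamma$, so $Q$ puts mass at most $\eta$ on the support of $\rho\circ Z$. Yet by (4), a signed polynomial of degree $O(n^{1-c})$ approximates $\rho\circ Z$.

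### 5.2 The Lower Bound

It remains to build a language whose own mode truncation reproduces the approximation $F$.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$ there are arbitrarily large $r$ and bigram languages $q$, with all bigram probabilities positive, such that:*

(i) $\sum_{\alpha>r}s_\alpha^2<\varepsilon s_r^2$;

(ii) $\mathrm{TV}(q,q^{\le r})\le\varepsilon$;

(iii) $\mathrm{TV}(q,q')\ge1-\varepsilon$ *for every conditional distribution $q'$ with at most $\exp((\log r)^{1+c})$ modes.*

*In particular, at every cutoff $\chi\le\exp((\log r)^{1+c})$, the effective true distribution either does not exist or is at total variation at least $1-\varepsilon$ from $q$.*

*Proof.* Use the construction of Section 5.1 with $\eta=\varepsilon/20$, and put $r=\dim\mathcal U+1$. By (5), $r\to\infty$ with $n$, and
$$(\log r)^{1+c}=O(n^{1-c^2}\log^2n)=o(n).$$
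It therefore suffices to prove (iii) for distributions with at most $2^{n/8}$ modes.

*Step 1: moving the sign into the context.* Put $\nu=\mathbb E|F|\ge1-2\eta$. Draw $(x,y)$ with density $|F|/\nu$, and let $\sigma$ be the sign of $F(x,y)$. For each fixed $x$, a uniform $y$ gives a uniform $y_x$. Hence, under our law, $x$ is uniform and independent of $\sigma$. By (4),
$$\pi:=\Pr[\sigma=-1]\le4\eta.$$
Also $\pi>0$, since otherwise Lemma 5.1 applied to $G=F/\nu$ would give $1\le2\eta+6\eta$.

Take $(x,\sigma)$ as the context, and call its law $\mu$. Let $H(x,\sigma,y)$ be the conditional density of $y$. In terms of the positive and negative parts of $F$,
$$H(x,+1,y)=\frac{F_+(x,y)}{\nu(1-\pi)},\qquad H(x,-1,y)=\frac{F_-(x,y)}{\nu\pi}.$$

Let $\mathcal W\subseteq L^2(\mu)$ be the sum of two orthogonal subspaces: the functions of $\sigma$, and the functions $\sigma g(x)$ with $g\in\mathcal U$ of mean zero. It has dimension $r$. Write $\Pi$ for the orthogonal projection onto $\mathcal W$.

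The columns of $H^\circ=\sigma F/\nu$ lie in $\mathcal W$, and $\mathbb E_\sigma[\sigma(H-H^\circ)]=0$ for all $x,y$. So $H-H^\circ$ is orthogonal to the second subspace, and
$$H-\Pi H=(H-H^\circ)-\mathbb E_x(H-H^\circ).$$
Moreover
$$\mathbb E|H-H^\circ|=\tfrac2\nu\,\mathbb E\big[\pi F_++(1-\pi)F_-\big]=4\pi(1-\pi).$$
Consequently
$$\tfrac12\,\mathbb E|H-\Pi H|\le4\pi\le16\eta. \tag{7}$$

*Step 2: making $\mathcal W$ the leading singular space.* Choose a basis $1,e_2,\dots,e_r$ of $\mathcal W$ with $|e_\alpha|\le1$. For an integer $J\ge1$, take as continuations the markers $(\alpha,\pm)$ for $2\le\alpha\le r$, together with $J$ copies $(y,1),\dots,(y,J)$ of each $y\in Y$. Define a conditional distribution by
$$k_J(\alpha,\pm\mid x,\sigma)=\eta\,\frac{1\pm e_\alpha(x,\sigma)}{2(r-1)},\qquad k_J(y,i\mid x,\sigma)=(1-\eta)\frac{H(x,\sigma,y)}{J\,|Y|}.$$

We have $T_{k_J}=T'+T''/J$, where $T'$ comes from the markers and has range exactly $\mathcal W$. Neither $T'$ nor $T''$ depends on $J$. As $J\to\infty$, therefore, $s_r$ has a positive limit, $\sum_{\alpha>r}s_\alpha^2\to0$, and the projection $\Pi_J$ onto the first $r$ eigenvectors tends to $\Pi$.

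Splitting a column into equal copies does not change total variation, and $\Pi$ fixes the marker columns. So by (7),
$$\mathrm{TV}(k_J,k_J^{\le r})=\mathrm{TV}(k_1,\Pi_Jk_1)\longrightarrow\mathrm{TV}(k_1,\Pi k_1)\le16\eta.$$
Thus (i) and (ii) hold strictly for large $J$.

Now let $k'$ be a conditional distribution on the same sets with at most $2^{n/8}$ modes. The matrix
$$G(x,y)=|Y|\,\mathbb E_\sigma\sum_ik'(y,i\mid x,\sigma)$$
satisfies the hypotheses of Lemma 5.1. The resulting event has probability at most $2\eta$ under $k'$, and at least $(1-\eta)(1-6\eta)$ under $k_J$. Hence $\mathrm{TV}(k_J,k')\ge1-9\eta$.

Fix a large $J$, and mix $k_J$ with a sufficiently small multiple of the uniform distribution. The result $k$ has positive entries. It satisfies (i) and (ii) by continuity, since $s_r>s_{r+1}$, and it satisfies (iii) by the triangle inequality.

*Step 3: passing to a language.* Let $\Sigma$ be the set of pairs $(v,t)$, where $v$ is a context of $k$ and $t$ is a continuation. Define
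$$q\big((v',t')\mid(v,t)\big)=\mu(v')\,k(t'|v).$$
With $\bar k(t)=\sum_v\mu(v)k(t|v)$, the law $\mu\otimes\bar k$ is stationary. So $q$ is a bigram language with positive probabilities.

Its columns are the columns of $k$ multiplied by the scalars $\mu(v')$. All singular values are therefore scaled by the same factor, and $q^{\le r}$ is obtained from $k^{\le r}$ by the same formula. This gives (i) and (ii).

Finally, given $q'$, average over $t\sim\bar k$ and sum over $v'$. This operation sends conditional distributions to conditional distributions, sends $q$ to $k$, and increases neither rank nor total variation. This gives (iii). ∎

### 5.3 An Upper Bound

A standard covering argument shows that the number of modes needed is at most exponential in $r$, whatever the vocabulary size.

**Lemma 5.4.** *Let $q$ be a conditional distribution with $\mathrm{TV}(q,f)\le\varepsilon$ for some kernel $f$ of rank $r$. Then some conditional distribution with at most $(1+4/\varepsilon)^r$ modes is within total variation $3\varepsilon$ of $q$.*

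*Proof.* Write $q_x=q(\cdot|x)$, and let $f_x$ be a nearest point to it, in $\ell^1$, in the span of the vectors $f(\cdot|x')$. Then $|f_x|_1\le2$. By the usual volume bound, the ball of radius $2$ in that span can be divided into at most $(1+4/\varepsilon)^r$ cells of diameter at most $2\varepsilon$.

In each occupied cell choose the context $x^*$ that minimises $|q_x-f_x|_1$, and use $q_{x^*}$ throughout the cell. Then $|q_x-q_{x^*}|_1\le2|q_x-f_x|_1+2\varepsilon$, and averaging over $x$ gives the claim. ∎

## 6 Effective Distributions and LLC Estimation

For the languages of Theorem 5.3, part (ii) shows that every model satisfies
$$|L_q-L_{q^{\le r}}|\le2\varepsilon\max_{x,y}|\log p|,\qquad\|\nabla L_q-\nabla L_{q^{\le r}}\|\le2\varepsilon\max_{x,y}\|\nabla\log p\|.$$
In this sense the discarded modes are negligible. The conclusion is lost when the truncation is replaced by a distribution.

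**Corollary 6.1.** *Take $q,r$ from Theorem 5.3 with $\varepsilon\le1/3$. Fix $d\ge1$ and $0<\tau<\gamma$, and put $\lambda_0=\frac d2\cdot\frac\tau{\gamma+\tau}$. For every conditional distribution $q'$ with at most $\exp((\log r)^{1+c})$ modes, there is a smooth model on $\mathbb R^d$ for which, at $w^*=0$,*
$$\hat\lambda[q]\ge(1-2\varepsilon)\lambda_0,\qquad|\hat\lambda[q']|\le3\varepsilon\lambda_0,\qquad|\hat\lambda[q^{\le r}]-\hat\lambda[q]|\le5\varepsilon\lambda_0.$$
*The gradients of $L_q$ and $L_{q'}$ have Lipschitz constants less than $\gamma/\tau$. On the unit ball, any insensitivity constants for $q,q'$ satisfy $A\ge1-\varepsilon$ and $B\ge(1-\varepsilon)/2$.*

*Proof.* Let $\mathcal E=\{(x,y):q(y|x)>q'(y|x)\}$. Then
$$q(\mathcal E)\ge1-\varepsilon,\qquad q'(\mathcal E)\le\varepsilon,\qquad|q^{\le r}(\mathcal E)-q(\mathcal E)|\le2\varepsilon.$$
For $\delta\in(0,1)$, let $p(y|x,w)$ be proportional to $\delta e^{-\|w\|^2/2}$ on $\mathcal E$ and to $1$ elsewhere. Every context has a continuation outside $\mathcal E$. So for any fixed kernel $f$,
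$$L_f(w)-L_f(0)=\tfrac12f(\mathcal E)\|w\|^2+O(\delta),$$
where the error and its first two derivatives are $O(\delta)$ uniformly in $w$. This gives the Lipschitz bound for small $\delta$.

If $f(\mathcal E)\ge0$, dominated convergence shows that $\hat\lambda[f]\to\Lambda(f(\mathcal E))$ as $\delta\to0$, where
$$\Lambda(t)=\frac d2\cdot\frac{\tau t}{\gamma+\tau t}.$$
On $[0,\infty)$ the function $\Lambda$ is concave and $2\lambda_0$-Lipschitz, with $\Lambda(0)=0$ and $\Lambda(1)=\lambda_0$. The three estimates follow for small $\delta$.

The normalising constants of $p$ cancel in $L_q-L_{q'}$, leaving exactly
$$L_q-L_{q'}=\mathrm{TV}(q,q')\big(\tfrac12\|w\|^2-\log\delta\big).$$
This gives the bounds on $A$ and $B$. ∎

## 7 Discussion

**Scope of the obstruction.** The theorems of Chen and Murfet take insensitivity as a hypothesis, and we do not contradict them. We have shown that the hypothesis cannot be deduced from a large spectral gap, even together with accuracy of the truncation in total variation. Changing the projection, the inner product or the retained modes does not help. Their alternative construction, which clips negative entries and renormalises, can stay close to our $q$ only by creating superpolynomially many modes.

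**Effective potentials.** The loss $L_f$ is linear in $f$ and makes sense for signed kernels. Section 6 shows that the signed truncation can supply a good effective potential when no comparably small effective distribution is accurate. What is lost is the interpretation of that potential as the expected loss on sampled data.

**Limitations.** Our languages are worst-case constructions with very large vocabularies, and the constant $c$ is small. We make no claim about natural language or about trained transformers. The model in Corollary 6.1 depends on $q'$, which suits effective distributions that are defined from the data alone.

## 8 Related Works

**Nonnegative low-rank approximation.** Song and Ng (2020) study approximation by entrywise nonnegative matrices of low ordinary rank. Budzinskiy (2023) proves local convergence results for alternating projections and applies such methods to this problem. These works concern algorithms. We know of no earlier superpolynomial gap between signed and nonnegative approximants at constant total variation error.

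**Separations between ranks.** Large gaps are known when the *factors* must be nonnegative or positive semidefinite (Ambainis et al., 2003; Lee et al., 2015; Chattopadhyay et al., 2020). De las Cuevas et al. (2020) show that such gaps disappear under $\ell^p$ approximation for $p>1$, after suitable normalisation, while their bounds for $p=1$ depend on the dimension. Our lower bound constrains only the signs of the entries, so it also applies to these factorisations. For example, a positive semidefinite factorisation of size $k$ has rank at most $k^2$.

**Approximation in $L^1$.** Alman and Williams (2017) showed that Walsh–Hadamard matrices are not rigid, and Malykhin (2022) obtained low-rank approximations to them in $L^p$ for $p<2$. These results save a constant factor in the exponent, as Lemma 3.1 does. Lemma 3.2 is what turns such a saving into a power. Theorem 3.3 is analogous to the failure of low threshold degree to survive intersection (Sherstov, 2013).

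**Borrowed techniques.** The matrix $P(y_x)$ and the trace-norm estimate come from the pattern matrix method (Sherstov, 2011). Placing bits on the edges of an expander and multiplying them at the vertices follows the Tseitin construction used by Urquhart (1987). The truncation in Lemma 4.1 is the one in Feller's (1945) weak law for the St Petersburg game.

## 9 Conclusion

Suppose that $r$ modes reproduce a sequence distribution to a small fixed error in total variation. In the worst case, the number of modes that a probability distribution needs to achieve comparable error lies between $\exp((\log r)^{1+c})$ and $\exp(O(r))$. The lower bound persists when the distribution is only required to overlap the truth slightly. No general theory can therefore supply accurate effective distributions with polynomially many modes.

We have not closed the gap between these two bounds. It also remains to find properties of natural data that exclude our examples.
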